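# Asymptotic Normality of Conditioned Stochastic Gradient Descent without Convergence of the Conditioning Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of Leluc and Portier for *conditioned* stochastic gradient descent requires the conditioning matrices to converge almost surely. We show that convergence can be replaced by continuity of the rule that computes these matrices from past data. Once normalized by a recursively computed covariance, the last iterate is asymptotically standard normal, although the matrices, their local averages and the covariance may all fluctuate forever. With independent samples, this holds for uniformly continuous functions of arbitrary weighted averages. It holds for every rule that is equicontinuous for the uniform distance when the noise satisfies a balance condition, for instance when its support is connected, and this condition is necessary. For noise with a positive continuous density, the Lipschitz constant of the rule may grow as $o(\gamma_k^{-1/2})$, where $\gamma_k$ is the learning rate, and this order is sharp. Within these classes we also give a necessary and sufficient condition for asymptotic optimality.

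## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a possibly non-convex objective whose gradient is available only through unbiased estimates $g(\theta,\xi)$. *Conditioned* stochastic gradient descent (SGD) looks for a minimizer $\theta^\star$ by means of the recursion

$$\theta_{k+1}=\theta_k-\gamma_{k+1}C_k\,g(\theta_k,\xi_{k+1}),\qquad k\ge0,\tag{1}$$

where the *conditioning matrix* $C_k$ is chosen from the past. Leluc and Portier (2023) proved that $(\theta_k-\theta^\star)/\sqrt{\gamma_k}$ is asymptotically Gaussian when $C_k$ converges almost surely to a deterministic limit, however slowly.

Many natural choices of $C_k$ have no limit. Examples are moving averages with a fixed memory, maxima over sliding windows, and matrices refreshed occasionally from a small batch. Such matrices are built from the same noise that drives the iterates, and they may vary on the same time scale. This paper asks which of them still produce Gaussian fluctuations.

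**Related work.** Weak convergence with matrix gains goes back to Fabian (1968). The results of Pelletier (1998) and Boyer and Godichon-Baggioni (2023) apply to (1) when $C_k$ converges at a sufficient rate, and Leluc and Portier (2023) removed the rate. The matrices also converge in the central limit theorem for Adam of Barakat and Bianchi (2021).

Non-convergent matrices have been treated in two situations. In the first, they vary slowly. An and Huo (2026a) study the Polyak–Ruppert average with $\gamma_k\propto k^{-\beta}$, assuming that the increments of $C_k^{-1}$ are $O(k^{-b})$ with $b>(1+\beta)/2$. An and Huo (2026b) add momentum. In the second, the matrices oscillate quickly and can be averaged out. This is the setting of stochastic approximation with Markovian or mixing noise (Kushner and Yin, 2003; Fort, 2015) and of sketched Newton methods (Wang et al., 2026). It is also that of Adam with fixed parameters, which follows a modified vector field (Dereich and Jentzen, 2024, 2026). In both situations the limiting covariance is fixed once the limit point is known.

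Our proof borrows from two other areas. Vostrikova and Yor (2000) characterize Ocone martingales, which are Gaussian given their bracket, by the invariance of the law of the bracket under Girsanov transformations. We use a discrete asymptotic form of this idea. Other conditions leading to such limits are given by Rémillard and Vaillancourt (2023). The importance of connected supports for the uniform distance appears in the junta theorem of Austin (2016) and in the $L^\infty$ transport estimates of García Trillos and Slepčev (2015) and Jylhä and Rajala (2016). Lemma 2 below is an elementary variant of these estimates.

**Contributions.** The main result is a self-normalized central limit theorem, $V_k^{-1/2}(\theta_k-\theta^\star)\leadsto\mathcal N(0,I)$, in which $V_k$ is updated along with the algorithm. It contains the theorem of Leluc and Portier. With independent samples, it requires no convergence, slow variation or ergodicity of $(C_k)$. Apart from eigenvalue bounds, it asks only that $C_k$ depend continuously on past observations.

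We then show that two of its conditions cannot be relaxed: a balance condition on the noise and a growth condition on the Lipschitz constant of the rule. Finally, for $\gamma_k=1/k$, we prove that no rule in these classes improves on the inverse Hessian, and we identify exactly those that match it.

**Outline.** Section 2 sets out the assumptions and recalls the known result. Section 3 contains the main theorem, its sharpness and its consequences for optimality. Section 4 treats RMSProp, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Mathematical background

### 2.1 Problem setup

The sequences $(\theta_k)$, $(C_k)$ and $(\xi_k)$ are adapted to a filtration $(\mathcal F_k)$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The samples take values in a measurable space $(S,\mathcal S)$, and all maps are jointly measurable. Each $C_k$ is symmetric positive semidefinite. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Put

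$$w_{k+1}=\nabla F(\theta_k)-g(\theta_k,\xi_{k+1}),\qquad \Gamma_k=\mathbb E_k[w_{k+1}w_{k+1}^\top].$$

**Assumption 1 (Learning rates).** The $\gamma_k$ are deterministic and positive, $\gamma_k\to0$, and $\gamma_{k+1}^{-1}-\gamma_k^{-1}\to2\zeta$ for some $\zeta\in[0,\infty)$.

This covers $\gamma_k=\alpha k^{-\beta}$ for all $\beta\in(0,1]$, with $\zeta=\mathbf 1_{\{\beta=1\}}/(2\alpha)$.

**Assumption 2 (Limit point).** Almost surely $\theta_k\to\theta^\star$. The gradient vanishes at $\theta^\star$ and is differentiable there, with $H=\nabla^2F(\theta^\star)\succ0$.

**Assumption 3 (Noise).** We have $\mathbb E_k[w_{k+1}]=0$. Almost surely, $\Gamma_k\to\Gamma$ for a deterministic $\Gamma\succ0$, and

$$\lim_{R\to\infty}\limsup_{k\to\infty}\mathbb E_k\big[\|w_{k+1}\|^2\mathbf 1_{\{\|w_{k+1}\|>R\}}\big]=0.$$

Let $t_k=\gamma_1+\dots+\gamma_k$, and call $t_n-t_m$ the *duration* of the integer interval $[m,n)$. Define the windows and local averages

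$$W(m,T)=\{k\ge m:\ t_{k+1}-t_m\le T\},\qquad \bar C_{m,h}=\frac1h\sum_{k\in W(m,h)}\gamma_{k+1}C_k .$$

**Assumption 4 (Eigenvalues).** Almost surely, $\sup_k\|C_k\|<\infty$ and $\liminf_{h\downarrow0}\liminf_{m\to\infty}\lambda_{\min}(\bar C_{m,h}H)>\zeta$.

The second condition holds whenever $\liminf_k\lambda_{\min}(C_kH)>\zeta$. It also admits singular matrices, such as cyclic coordinate masks.

### 2.2 Weak convergence with convergent matrices

**Theorem 1 (Leluc and Portier, 2023, Theorem 2).** *Let $\gamma_k=\alpha k^{-\beta}$ with $\beta\in(1/2,1]$. Suppose that Assumption 2 holds with $\nabla^2F$ continuous at $\theta^\star$, and that $\mathbb E_k[w_{k+1}]=0$. Suppose that almost surely $\Gamma_k\to\Gamma\succ0$ and, for some $\delta,\varepsilon>0$,*

$$\sup_k\mathbb E_k[\|w_{k+1}\|^{2+\delta}]\mathbf 1_{\{\|\theta_k-\theta^\star\|\le\varepsilon\}}<\infty .$$

*If $C_k\to C\succ0$ almost surely and $\lambda_{\min}(CH)>\zeta$, then $(\theta_k-\theta^\star)/\sqrt{\gamma_k}\leadsto\mathcal N(0,\Sigma)$, where $(CH-\zeta I)\Sigma+\Sigma(CH-\zeta I)^\top=C\Gamma C$.*

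These hypotheses imply Assumptions 1–4. Our aim is to dispense with $C_k\to C$.

## 3 The asymptotics of non-convergent conditioning

### 3.1 Framework and examples

We speak of the *online setting* when the following two conditions hold.

- Each $\xi_{k+1}$ is independent of $\mathcal F_k$ and has a fixed law $\pi$. We have $\int g(\theta,\cdot)\,d\pi=\nabla F(\theta)$, and $\theta\mapsto g(\theta,\cdot)$ is continuous at $\theta^\star$ in $L^2(\pi)$.
- The matrices are given by a *rule* $C_k=\Psi_k(y_1,\dots,y_k)$, applied to observations $y_j=\phi(\theta_{j-1},\xi_j)\in\mathbb R^p$.

Typical observations are gradients, squared gradients or sampled Hessians. The rule may also use an $\mathcal F_0$-measurable random seed, provided the continuity bounds below are deterministic. We write $\varphi=\phi(\theta^\star,\cdot)$.

**Definition 1.** A closed set $B\subset\mathbb R^p$ is *detached* if $\pi(0<\operatorname{dist}(\varphi,B)<\delta)=0$ for some $\delta>0$. The noise is *balanced* if

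$$\int g(\theta^\star,z)\,\mathbf 1_B(\varphi(z))\,\pi(dz)=0\quad\text{for every detached }B.$$

If the law of $\varphi$ has connected support, detached sets have probability $0$ or $1$, so the noise is balanced. It is also balanced when $g(\theta^\star,\xi)$ has a symmetric law, possibly discrete, and $\phi$ is an even function of $g$.

Below, $\varpi$ denotes a nondecreasing function with $\varpi(0+)=0$. We say that $\phi$ is *$\ell$-Lipschitz* if $\|\phi(\theta,z)-\varphi(z)\|\le\ell(z)\|\theta-\theta^\star\|$ for all $z$ and all $\theta$ in a fixed neighborhood of $\theta^\star$.

**Assumption 5 (Conditioning rule).** One of the following four conditions holds. The last three refer to the online setting.

**(R1)** For every $T>0$ there are $\mathcal F_m$-measurable matrices $C_{m,k}$ such that $\sum_{k\in W(m,T)}\gamma_{k+1}\|C_k-C_{m,k}\|\to0$ in probability as $m\to\infty$.

**(R2)** The map $\theta\mapsto\phi(\theta,\cdot)$ is continuous at $\theta^\star$ in $L^1(\pi)$. For some weights $a_{k,j}\ge0$ with $\sum_ja_{k,j}\le1$,

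$$\|\Psi_k(y)-\Psi_k(y')\|\le\varpi\Big(\sum_{j\le k}a_{k,j}\|y_j-y_j'\|\Big).$$

**(R3)** The noise is balanced, $\phi$ is $\ell$-Lipschitz with $\ell\in L^2(\pi)$, and

$$\|\Psi_k(y)-\Psi_k(y')\|\le\varpi\Big(\max_{j\le k}\|y_j-y_j'\|\Big).$$

**(R4)** The law of $\varphi$ has a positive continuous density on $\mathbb R^p$, and $\phi$ is $\ell$-Lipschitz with $\ell$ bounded. For some $\Lambda_k=o(\gamma_k^{-1/2})$,

$$\|\Psi_k(y)-\Psi_k(y')\|\le\Lambda_k\max_{j\le k}\|y_j-y_j'\|.\tag{2}$$

Conditions (R2)–(R4) impose no relation between $\Psi_k$ and $\Psi_{k+1}$.

**Example 1.** *(Convergent or slow matrices)* Under Assumption 4, condition (R1) holds with $C_{m,k}=C_m$ if $C_k$ converges in probability, even to a random limit. It also holds if $\|C_{k+1}-C_k\|=o(\gamma_k)$ almost surely.

**Example 2.** *(Weighted averages)* Every rule $C_k=\kappa(\sum_ja_{k,j}y_j)$ with $\kappa$ uniformly continuous satisfies the bound in (R2). This includes fixed memory, sliding windows and occasional refreshes.

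For instance, take $d=1$, $H=\Gamma=1$ and $\gamma_k=1/k$. Set $C_k=\kappa_i:=\kappa(y_{i!})\in[1,2]$ for $i!\le k<(i+1)!$. The rescaled covariance defined below then satisfies $\Sigma_{(i+1)!}=\kappa_i^2/(2\kappa_i-1)+o(1)$. It does not converge in probability unless $\kappa\circ\varphi$ is almost surely constant.

**Example 3.** *(Order statistics)* Maxima, quantiles, trimmed means and weighted root mean squares of real numbers are $1$-Lipschitz for the uniform distance, over any index sets. So is any nesting of these operations, at any depth. Applying them coordinatewise, followed by a uniformly continuous matrix-valued map, gives the bound in (R3).

### 3.2 Main result

Let $\hat H_k\to H$ and $\hat\Gamma_k\to\Gamma$ almost surely, with $\hat\Gamma_k\succeq0$. These may be estimates or the true values. Starting from $V_0=0$, define

$$V_{k+1}=(I-\gamma_{k+1}C_k\hat H_k)V_k(I-\gamma_{k+1}C_k\hat H_k)^\top+\gamma_{k+1}^2C_k\hat\Gamma_kC_k,$$

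and put $X_k=(\theta_k-\theta^\star)/\sqrt{\gamma_k}$ and $\Sigma_k=V_k/\gamma_k$. Let $Z\sim\mathcal N(0,I)$ be independent of everything else.

**Theorem 2 (Weak convergence without convergence of $C_k$).** *Suppose that Assumptions 1–5 hold. Almost surely, the eigenvalues of $\Sigma_k$ are eventually bounded away from $0$ and $\infty$. For every bounded continuous $\Theta$,*

$$\mathbb E\,\Theta(X_k,\Sigma_k)-\mathbb E\,\Theta(\Sigma_k^{1/2}Z,\Sigma_k)\to0.\tag{3}$$

*In particular,*

$$V_k^{-1/2}(\theta_k-\theta^\star)\leadsto\mathcal N(0,I)\qquad\text{as }k\to\infty.\tag{4}$$

The ellipsoids $\{\theta:(\theta_k-\theta)^\top V_k^{-1}(\theta_k-\theta)\le q\}$ therefore have asymptotic coverage $\mathbb P(\chi^2_d\le q)$.

**Sketch of the proof.** The algorithm forgets its distant past, so $X_n$ is close to $\sum_jP_jM_j$. Here the $M_j$ are martingale sums over finitely many recent blocks. The matrices $P_j$ and the brackets $Q_j$ of the $M_j$ are functions of $(C_k)$. They remain random and depend on the same samples as the $M_j$.

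We tilt the probability by a discrete exponential of $\sum_ju_j^\top M_j$. This changes the law of each sample only slightly. Under (R2)–(R4), the change can be undone by moving the samples in a way the rule barely detects. Hence the tilt asymptotically preserves the law of $(P_j,Q_j)_j$. This invariance determines the conditional Laplace transform of $(M_j)_j$ in the limit, and that transform is Gaussian.

When local averages converge, a Lyapunov equation reappears.

**Corollary 1.** *Suppose that Assumptions 1–5 hold and that, for every $h>0$,*

$$\bar C_{m,h}\to C,\qquad \frac1h\sum_{k\in W(m,h)}\gamma_{k+1}C_k\Gamma C_k\to Q\qquad\text{in probability},$$

*where $C$ and $Q$ may be random. Then $\Sigma_k\to\Sigma$ in probability and $X_k\leadsto\Sigma^{1/2}Z$, where*

$$(CH-\zeta I)\Sigma+\Sigma(CH-\zeta I)^\top=Q .$$

**Comparison with previous works.** Theorem 1 is the case of Corollary 1 in which (R1) holds and $Q=C\Gamma C$. Bounded matrices that satisfy the increment condition of An and Huo (2026a) also fall under (R1), although their conclusion concerns the average and does not follow from ours. Averaging methods for Markovian noise yield conclusions of the type of Corollary 1. They do not cover the refreshed rule of Example 2, which has no limiting covariance. For the same reason, the usual martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) does not give (4).

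### 3.3 Sharpness of the conditions

Assumptions 1–4 alone do not imply (4), even for a quadratic objective with additive noise.

**Theorem 3 (Sharpness).** *Let $F(\theta)=\|\theta\|^2/2$, $g(\theta,z)=\phi(\theta,z)=\theta+z$, $\theta_0=0$ and $\gamma_k=1/k$. Let $\pi$ be a centered law on $\mathbb R^d$ with covariance $\Gamma\succ0$, and take $\hat H_k=I$ and $\hat\Gamma_k=\Gamma$. In each of the following cases there is a rule satisfying (2) and $I\preceq C_k\preceq2I$ for which Assumptions 1–4 hold and (4) fails:*

*(a) the noise is not balanced, and $\sup_k\Lambda_k<\infty$;*

*(b) $\pi$ is arbitrary, and $\Lambda_k=O(\gamma_k^{-1/2})$.*

In this model, (4) thus holds for *all* equicontinuous rules with $I\preceq C_k\preceq2I$ if and only if the noise is balanced. In dimension one, it holds for uniform noise on an interval and can fail for noise equal to $\pm1$. Part (b) shows that $o(\gamma_k^{-1/2})$ cannot be replaced by $O(\gamma_k^{-1/2})$ in (R4), even for Gaussian noise.

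### 3.4 Asymptotic optimality

Leluc and Portier showed that $H^{-1}$ is the best possible limit of $C_k$. The next result extends the comparison to matrices without a limit and characterizes the case of equality.

**Corollary 2 (Asymptotic optimality).** *Suppose that Assumptions 1–5 hold with $\gamma_k=1/k$, and let $\Sigma^\star=H^{-1}\Gamma H^{-1}$. Every limit point in law of $\sqrt k(\theta_k-\theta^\star)$ is the convolution of $\mathcal N(0,\Sigma^\star)$ with a mixture of centered Gaussian laws. Moreover,*

$$\sqrt k(\theta_k-\theta^\star)\leadsto\mathcal N(0,\Sigma^\star)\iff\frac1k\sum_{j<k}\|C_j-H^{-1}\|^2\to0\ \text{ in probability}.$$

The condition on the right implies (R1) with $C_{m,k}=H^{-1}$. It is therefore sufficient under Assumptions 1–4 alone.

## 4 Application to RMSProp with fixed memory

In the online setting, let $\phi=g\odot g$ be the coordinatewise square of the gradient. Fix $\tau\in(0,1)$ and set

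$$G_0=0,\qquad G_{k+1}=\tau G_k+(1-\tau)y_{k+1},\qquad C_k=\kappa(G_k).$$

Here $\kappa$ clamps each coordinate to $[a,b]\subset(0,\infty)$ and returns the diagonal matrix of inverse square roots. Suppose that Assumptions 1–3 hold and that $b^{-1/2}\lambda_{\min}(H)>\zeta$. Then Assumption 4 holds. Continuity of $g$ in $L^2(\pi)$ gives continuity of $\phi$ in $L^1(\pi)$, so (R2) holds as well.

Extend the samples to a two-sided i.i.d. sequence and let $G_k^\star=(1-\tau)\sum_{j\ge0}\tau^j\varphi(\xi_{k-j})$. The same continuity gives $G_k-G_k^\star\to0$ in probability. Bounded functions of $G_k^\star$ form stationary sequences whose covariances tend to zero, so their window averages converge in $L^2$. Corollary 1 therefore applies with

$$C=\mathbb E[\kappa(G_0^\star)],\qquad Q=C\Gamma C+\mathbb E\big[(\kappa(G_0^\star)-C)\,\Gamma\,(\kappa(G_0^\star)-C)\big].$$

The last term is the cost of a fixed memory. Only second moments of the gradient have been used. For $\gamma_k=1/k$, Corollary 2 shows that the method is optimal exactly when $\kappa(G_0^\star)=H^{-1}$ almost surely.

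## 5 Conclusion and discussion

The asymptotic normality of conditioned SGD does not require the conditioning matrices to settle. After self-normalization, it is enough that they depend continuously on past observations.

As in Theorem 1, the convergence of $\theta_k$ is assumed and $C_k$ is chosen before $\xi_{k+1}$ is drawn. Momentum, and matrices that use the current gradient, are not covered. Conditions (R2)–(R4) use independent samples, and the counterexamples are given for $\gamma_k=1/k$. Extensions to Markovian samples and rates of convergence in (4) are left open.

## References

An, S. and Huo, X. (2026a). When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498.

An, S. and Huo, X. (2026b). A Polyak–Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364.

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*

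Barakat, A. and Bianchi, P. (2021). Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*

Boyer, C. and Godichon-Baggioni, A. (2023). On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. *Comput. Optim. Appl.*

Dereich, S. and Jentzen, A. (2024). Convergence rates for the Adam optimizer. arXiv:2407.21078.

Dereich, S. and Jentzen, A. (2026). Central limit theorem for the averaged Adam optimizer. arXiv:2606.21433.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.*

Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.*

García Trillos, N. and Slepčev, D. (2015). On the rate of convergence of empirical measures in $\infty$-transportation distance. *Canad. J. Math.*

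Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Jylhä, H. and Rajala, T. (2016). $L^\infty$ estimates in optimal mass transportation. *J. Funct. Anal.*

Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications.* Springer.

Leluc, R. and Portier, F. (2023). Asymptotic analysis of conditioned stochastic gradient descent. *Trans. Mach. Learn. Res.* arXiv:2006.02745.

Pelletier, M. (1998). Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *Ann. Appl. Probab.*

Rémillard, B. and Vaillancourt, J. (2023). Central limit theorems for martingales-I: continuous limits. arXiv:2301.07267.

Vostrikova, L. and Yor, M. (2000). Some invariance properties (of the laws) of Ocone's martingales. *Séminaire de Probabilités XXXIV.*

Wang, H., Du, X. and Na, S. (2026). Inference of online Newton methods with Nesterov's accelerated sketching. arXiv:2604.23436.

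## Appendix A. Proofs of main results

### A.1 Proof of the weak convergence (Theorem 2)

**Structure of the proof.** Steps 1 and 2 reduce the problem to finitely many blocks and use only Assumptions 1–4. Step 3 introduces the tilt. Step 4 proves the invariance property, and Step 5 identifies the limit. Lemmas 1–3 are in Appendix B.

We may assume that $H=I$. To do so, replace $\theta$ and $g$ by $H^{1/2}\theta$ and $H^{-1/2}g$, multiply $C_k$ and $V_k$ on both sides by $H^{1/2}$, and multiply $\hat H_k$ and $\hat\Gamma_k$ on both sides by $H^{-1/2}$. The observations are left unchanged. The assumptions and (3) are invariant under this change.

Assumption 1 gives $t_k\to\infty$ and $\gamma_k/\gamma_{k+1}=1+(2\zeta+o(1))\gamma_{k+1}$. In particular, the learning rates in an interval of bounded duration are comparable up to a constant factor.

**Step 1. Linear form and tightness.** Let $\Delta_k=\theta_k-\theta^\star$. Then $\nabla F(\theta_k)=H_k\Delta_k$, where

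$$H_k=I+(\nabla F(\theta_k)-\Delta_k)\Delta_k^\top/\|\Delta_k\|^2$$

and $H_k=I$ if $\Delta_k=0$. By Assumption 2, $H_k\to I$ almost surely. Hence, for $k\ge1$,

$$\begin{aligned}X_{k+1}&=(I-\gamma_{k+1}A_k)X_k+\sqrt{\gamma_{k+1}}\,C_kw_{k+1},\\ \Sigma_{k+1}&=(I-\gamma_{k+1}\hat A_k)\Sigma_k(I-\gamma_{k+1}\hat A_k)^\top+\gamma_{k+1}C_k\hat\Gamma_kC_k.\end{aligned}\tag{5}$$

Here $A_k$ is $\mathcal F_k$-measurable. With $A_k^0=C_k-\zeta I$, both $A_k-A_k^0$ and $\hat A_k-A_k^0$ tend to zero almost surely.

Put $\Pi_{n,m}=(I-\gamma_nA_{n-1})\cdots(I-\gamma_{m+1}A_m)$ and $\Pi_{n,n}=I$. Define $\hat\Pi$ and $\Pi^0$ in the same way from $\hat A$ and $A^0$. Then

$$\Sigma_n=\hat\Pi_{n,m}\Sigma_m\hat\Pi_{n,m}^\top+\sum_{k=m}^{n-1}\gamma_{k+1}\hat\Pi_{n,k+1}C_k\hat\Gamma_kC_k\hat\Pi_{n,k+1}^\top.\tag{6}$$

Lemma 1 proves the assertion on the eigenvalues of $\Sigma_n$.

For an integer $K>\operatorname{tr}\Gamma$, let $\Omega_K$ be the event that, for all $n\ge k\ge K$:

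- $\operatorname{tr}\Gamma_k$ and the Frobenius norms of $C_k$, $A_k$, $\hat A_k$, $A_k^0$, $\hat\Gamma_k$ and $\Sigma_k$ are at most $K$;
- the norms of $\Pi_{n,k}$, $\hat\Pi_{n,k}$ and $\Pi^0_{n,k}$ are at most $Ke^{-(t_n-t_k)/K}$.

By Lemma 1, $\mathbb P(\Omega_K)\to1$. From now on, indices are large enough that $k\ge K$ and $K\gamma_{k+1}\le1/2$.

If the matrices $D_k$ are $\mathcal F_k$-measurable and $\|D_k\|\le b$ on $\Omega_K$, then

$$\mathbb E\Big[\mathbf 1_{\Omega_K}\max_{m\le l\le n}\Big\|\sum_{k=m}^{l-1}\sqrt{\gamma_{k+1}}D_kw_{k+1}\Big\|^2\Big]\le4b^2K(t_n-t_m).\tag{7}$$

To see this, insert the predictable indicators $\mathbf 1\{\|D_k\|\le b,\operatorname{tr}\Gamma_k\le K\}$ and apply Doob's inequality.

Let $N_{m,n}=\sum_{k=m}^{n-1}\sqrt{\gamma_{k+1}}\,\Pi_{k+1,m}^{-1}C_kw_{k+1}$, with the inverse of a singular matrix read as $0$. The coefficient of $w_{k+1}$ is $\mathcal F_k$-measurable. On $\Omega_K$ all the inverses exist, and for $m_0\le\dots\le m_J=n$,

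$$X_n=\Pi_{n,m_0}X_{m_0}+\sum_{j<J}\Pi_{n,m_j}N_{m_j,m_{j+1}}.\tag{8}$$

Fix $m_0$ and use blocks of duration in $[1/2,1]$, except for a possibly shorter last block. By (7) and (17), the variables $\mathbf 1_{\Omega_K}N_{m_j,m_{j+1}}$ are bounded in $L^2$. Their coefficients decay geometrically, so $(X_n)$ is tight. Applying (7) and (8) to a single block then gives, for every $T$,

$$\max_{k\in W(m,T)}\|X_k\|=O_{\mathbb P}(1)\qquad(m\to\infty).\tag{9}$$

By tightness, it suffices to prove (3) for bounded Lipschitz $\Theta$. Moreover, (3) implies (4). Indeed, every subsequence has a further subsequence along which $(X_n,\Sigma_n)\leadsto(\Sigma_\infty^{1/2}Z,\Sigma_\infty)$, with $\Sigma_\infty$ invertible and independent of $Z$. The continuous mapping theorem then applies.

**Step 2. Reduction to finitely many blocks.** Fix $T$ and $J$ with $h=T/J\le1$. For $0\le j\le J$, let $m_j=m_j(n)$ be the smallest index such that $t_n-t_{m_j}\le T-jh$, and write $m=m_0$. The blocks $I_j=[m_j,m_{j+1})$ have durations tending to $h$, and $[m,n)\subset W(m,T)$. Define

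$$M_j=\sum_{k\in I_j}\sqrt{\gamma_{k+1}}C_kw_{k+1},\qquad Q_j=\sum_{k\in I_j}\gamma_{k+1}C_k\Gamma C_k,\qquad P_j=\Pi^0_{n,m_j},$$

and put $X_n'=\sum_jP_jM_j$ and $\Sigma_n'=\sum_jP_jQ_jP_j^\top$.

On $\Omega_K$, identity (8) gives

$$X_n-X_n'=\Pi_{n,m}X_m+\sum_j(\Pi_{n,m_j}-P_j)M_j+\sum_j\Pi_{n,m_j}(N_{m_j,m_{j+1}}-M_j).$$

The first term has norm at most $(Ke^{-T/K}+o(1))\|X_m\|$. The second tends to zero in probability by (16) and (7). By (17), $\|\Pi_{k+1,m_j}^{-1}-I\|\le c_Kh$ for $k\in I_j$ and large $n$. So (7) bounds the $L^1$ norm on $\Omega_K$ of the third term by $c_KJh^{3/2}=c_KT\sqrt h$.

Similarly, (15) gives $\|\hat\Pi_{n,k+1}-\hat\Pi_{n,m_j}\|\le c_Kh$ for $k\in I_j$, and (16) gives $\hat\Pi_{n,m_j}-P_j\to0$. By (6), on $\Omega_K$,

$$\limsup_n\|\Sigma_n-\Sigma_n'\|\le c_K(e^{-2T/K}+Th).$$

These errors vanish in probability when $n$, $J$, $T$ and $K$ tend to infinity in this order. Also $\|\Sigma_n^{1/2}-\Sigma_n'^{1/2}\|\le\|\Sigma_n-\Sigma_n'\|^{1/2}$. It therefore suffices to prove (3) for $(X_n',\Sigma_n')$ with $T$ and $J$ fixed.

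Let $M=(M_j)_j$ and $Y=(P_j,Q_j)_j$, and let the $Z_j$ be independent copies of $Z$. Given $Y$, the sum $\sum_jP_jQ_j^{1/2}Z_j$ has law $\mathcal N(0,\Sigma_n')$. So it is enough to show that, for all bounded continuous $\Theta$,

$$\mathbb E\,\Theta(M,Y)-\mathbb E\,\Theta\big((Q_j^{1/2}Z_j)_j,Y\big)\to0.\tag{10}$$

Let $[\,\cdot\,]_K$ be the Euclidean projection onto the symmetric matrices of Frobenius norm at most $K$. Let $\bar w_{k+1}=w_{k+1}\mathbf 1\{\operatorname{tr}\Gamma_k\le K\}$. From now on, $M$ and $Y$ are computed from $[C_k]_K$ and $\bar w_{k+1}$, while the algorithm itself is left unchanged. This does not alter $(M,Y)$ on $\Omega_K$, so it suffices to prove (10) in this form for each $K$. Now $Y$ is bounded and $M$ is bounded in $L^2$.

**Step 3. The tilt.** Fix $u_0,\dots,u_{J-1}\in\mathbb R^d$. Below, $c$ denotes constants that do not depend on $n$, nor on the parameters $\delta$ and $\eta$ of Step 4.

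Under (R4), let $\bar\Lambda_n=1\vee\max_{m\le k<n}\Lambda_k$. In the other cases, let $\bar\Lambda_n=1$. Then $R_n=(\bar\Lambda_n\sqrt{\gamma_n})^{-1/2}\to\infty$. For $k\in I_j$, put

$$\begin{aligned}\tilde w_{k+1}&=\bar w_{k+1}\mathbf 1_{\{\|\bar w_{k+1}\|\le R_n\}}-\mathbb E_k\big[\bar w_{k+1}\mathbf 1_{\{\|\bar w_{k+1}\|\le R_n\}}\big],\\ \mu_{k+1}&=\sqrt{\gamma_{k+1}}\,u_j^\top[C_k]_K\tilde w_{k+1}.\end{aligned}$$

We have $\mathbb E_k\|\bar w_{k+1}\|^2\le K$. Assumption 3 and the reverse Fatou lemma then show that the variables $\|\bar w_k\|^2$ are uniformly integrable. It follows that:

- the variables $\|\tilde w_k\|^2$ are uniformly integrable;
- $\mathbb E\|\tilde w_{k+1}-\bar w_{k+1}\|^2\to0$ and $\mathbb E\|\mathbb E_k[\tilde w_{k+1}\tilde w_{k+1}^\top]-\Gamma\|\to0$, uniformly in $k\in[m,n)$;
- $\mathbb E_k\mu_{k+1}=0$, $\mathbb E_k\mu_{k+1}^2\le c\gamma_{k+1}$ and $|\mu_{k+1}|\le\varepsilon_n:=cR_n\sqrt{\gamma_n}$, where $\bar\Lambda_n\varepsilon_n\to0$.

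For large $n$, the variable $L_n=\prod_{m<k\le n}(1+\mu_k)$ is positive, with $\mathbb E_mL_n=1$ and $\mathbb EL_n^2\le c$. We have

$$\log L_n=\sum_k\mu_k-\tfrac12(1+O(\varepsilon_n))\sum_k\mu_k^2,$$

and $\sum_k(\mu_k^2-\mathbb E_{k-1}\mu_k^2)$ has variance at most $c\varepsilon_n^2$. Hence

$$\log L_n=\sum_j\Big(u_j^\top M_j-\tfrac12u_j^\top Q_ju_j\Big)+o_{\mathbb P}(1).\tag{11}$$

**Step 4. Invariance of the law of $Y$.** We claim that, for every Lipschitz $\psi$ with $|\psi|\le1$,

$$\mathbb E[(L_n-1)\psi(Y)]\to0.\tag{12}$$

Since $L_n$ is bounded in $L^2$, we may replace $\psi(Y)$ by any variable bounded by $1$ that differs from it by $o_{\mathbb P}(1)$. Write $\psi(Y)=\mathcal Y(C_m,\dots,C_{n-1})$. By (16), the deterministic function $\mathcal Y$ satisfies

$$|\mathcal Y((D_k)_k)-\mathcal Y((D_k')_k)|\le c\sum_{k=m}^{n-1}\gamma_{k+1}\big(1\wedge\|D_k-D_k'\|\big).\tag{13}$$

Under (R1), replace $\psi(Y)$ by the $\mathcal F_m$-measurable variable $\mathcal Y((C_{m,k})_k)$. Then (12) follows from $\mathbb E_mL_n=1$. The rest of this step treats (R2)–(R4).

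*Freezing the iterate.* For $z=(z_{m+1},\dots,z_n)$, define the $\mathcal F_m\otimes\mathcal S^{\otimes(n-m)}$-measurable maps

$$\Psi_{m,k}(z)=\Psi_k\big(y_1,\dots,y_m,\varphi(z_{m+1}),\dots,\varphi(z_k)\big),\qquad\Phi(z)=\mathcal Y\big((\Psi_{m,k}(z))_k\big).$$

Let $\boldsymbol\xi=(\xi_{m+1},\dots,\xi_n)$. We check that $C_k-\Psi_{m,k}(\boldsymbol\xi)\to0$ in probability, uniformly in $k\in[m,n)$.

Under (R2), for every $\epsilon>0$,

$$\mathbb E\sum_{m<j\le k}a_{k,j}\|y_j-\varphi(\xi_j)\|\mathbf 1_{\{\|\Delta_{j-1}\|\le\epsilon\}}\le\sup_{\|\theta-\theta^\star\|\le\epsilon}\|\phi(\theta,\cdot)-\varphi\|_{L^1(\pi)}.$$

The right side tends to zero with $\epsilon$, and $\mathbb P(\sup_{j\ge m}\|\Delta_j\|>\epsilon)\to0$.

Under (R3) and (R4), the bound (9) gives

$$\max_{m<j\le n}\|y_j-\varphi(\xi_j)\|\le O_{\mathbb P}(\sqrt{\gamma_n})\max_{m<j\le n}\ell(\xi_j)$$

with probability tending to one. Under (R3) this is $o_{\mathbb P}(1)$, because $n-m\le c/\gamma_n$ and $\ell\in L^2(\pi)$. Under (R4) it is $o_{\mathbb P}(1/\bar\Lambda_n)$.

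In all three cases, (13) now yields $\psi(Y)-\Phi(\boldsymbol\xi)\to0$ in probability. Let $\tilde{\mathbb P}=L_n\mathbb P$, which agrees with $\mathbb P$ on $\mathcal F_m$. It remains to show that $\tilde{\mathbb E}\Phi(\boldsymbol\xi)-\mathbb E\Phi(\boldsymbol\xi)\to0$.

*Undoing the tilt.* In the online setting, $\mu_k=f_k(\xi_k)$, where $f_k$ is $\mathcal F_{k-1}\otimes\mathcal S$-measurable, $|f_k|\le\varepsilon_n$ and $\int f_k\,d\pi=0$. Under $\tilde{\mathbb P}$, the law of $\xi_k$ given $\mathcal F_{k-1}$ is $(1+f_k)\pi$.

Fix $\delta,\eta\in(0,1/2)$ and apply Lemma 2. On an extension of the space, draw $\xi_k'\sim\mathcal T_{f_k}(\xi_k,\cdot)$ for $m<k\le n$, independently given $\mathcal F_n$. Let $\mathcal G_k=\mathcal F_k\vee\sigma(\xi'_{m+1},\dots,\xi_k')$.

The conditional law of $(\xi_j')_{j<k}$ given $\mathcal F_n$ is $\mathcal F_{k-1}$-measurable. So $\xi_k$ still has law $(1+f_k)\pi$ given $\mathcal G_{k-1}$. Consequently $\xi_k'$ has law $(1+r_k)\pi$ given $\mathcal G_{k-1}$, where $r_k$ is the function associated with $f_k$ in Lemma 2.

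By (13) and Lemma 2(b),

$$|\tilde{\mathbb E}\Phi(\boldsymbol\xi)-\tilde{\mathbb E}\Phi(\boldsymbol\xi')|\le c\,e(\delta).$$

Here $e(\delta)=\varpi(3\delta)$ under (R3) and $e(\delta)=3\delta$ under (R4). Under (R2), Markov's inequality gives $e(\delta)=\varpi(\sqrt\delta)+4\sqrt\delta\int\|\varphi\|\,d\pi$. By Lemma 3,

$$|\tilde{\mathbb E}\Phi(\boldsymbol\xi')-\mathbb E\Phi(\boldsymbol\xi)|\le\rho_n(4\rho_n+\sqrt2),\qquad\rho_n^2=\tilde{\mathbb E}\sum_k\int r_k^2\,d\pi .$$

*Bound on $\rho_n$.* By Jensen's inequality, $\sum_k\int r_k^2\,d\pi\le\sum_k\int f_k^2\,d\pi\le c$. The Cauchy–Schwarz inequality then gives $\rho_n^4\le c\,\mathbb E\sum_k\int r_k^2\,d\pi$.

With the sets of Lemma 2, write $\int_{S_l}=\int_{S_l^+}-\int_{S_l^+\setminus S_l}$. The sets $S_l^+\setminus S_l$ are disjoint subsets of $S_0$, with mass at most $\pi(S_l)$. Therefore

$$\begin{aligned}\int r_k^2\,d\pi&=\int_{S_0}f_k^2\,d\pi+\sum_{l=1}^s\frac{(\int_{S_l}f_k\,d\pi)^2}{\pi(S_l)}\\&\le3\int_{S_0}f_k^2\,d\pi+2\sum_{l=1}^s\frac{(\int_{S_l^+}f_k\,d\pi)^2}{\pi(S_l)}.\end{aligned}$$

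The vector $\mathbb E_k[\bar w_{k+1}\mathbf 1_{S_l^+}(\xi_{k+1})]$ is bounded and converges almost surely to $-\int_{S_l^+}g(\theta^\star,\cdot)\,d\pi$. This limit is zero, either because $S_l^+=S$ or because the noise is balanced. With the $L^2$ bound on $\tilde w-\bar w$, we obtain $\mathbb E\sum_k(\int_{S_l^+}f_k\,d\pi)^2\to0$ for each $l$. Furthermore,

$$\mathbb E\sum_k\int_{S_0}f_k^2\,d\pi\le c\max_k\mathbb E\big[\|\tilde w_k\|^2\mathbf 1_{S_0}(\xi_k)\big].$$

Since $\pi(S_0)\le\eta$, uniform integrability shows that this tends to zero with $\eta$, uniformly in $n$. Letting $n\to\infty$, then $\eta\to0$, then $\delta\to0$ proves (12).

**Step 5. Identification of the limit.** Take any subsequence along which $(M,Y)\leadsto(M^\infty,Y^\infty)$. By (11), (12) and the uniform integrability of $L_n$,

$$\mathbb E\Big[\exp\Big(\sum_j\big(u_j^\top M_j^\infty-\tfrac12u_j^\top Q_j^\infty u_j\big)\Big)\psi(Y^\infty)\Big]=\mathbb E\,\psi(Y^\infty)$$

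for all bounded Lipschitz $\psi$. Such functions determine finite measures, so

$$\mathbb E\Big[\exp\Big(\sum_ju_j^\top M_j^\infty\Big)\,\Big|\,Y^\infty\Big]=\exp\Big(\tfrac12\sum_ju_j^\top Q_j^\infty u_j\Big).$$

Almost surely this holds for all rational $(u_j)$, and hence for all $(u_j)$ by continuity of finite Laplace transforms. Given $Y^\infty$, the $M_j^\infty$ are therefore independent with laws $\mathcal N(0,Q_j^\infty)$. This proves (10) along the subsequence. Since $(M,Y)$ is tight, (10) holds along the whole sequence. $\square$

### A.2 Proofs of Corollaries 1 and 2

We keep $H=I$. For a possibly random symmetric matrix $\Sigma$, let $\mathcal R_k=C_k\Gamma C_k-A_k^0\Sigma-\Sigma A_k^0$. By (5),

$$\Sigma_{k+1}-\Sigma=(I-\gamma_{k+1}\hat A_k)(\Sigma_k-\Sigma)(I-\gamma_{k+1}\hat A_k)^\top+\gamma_{k+1}(\mathcal R_k+o(1)).$$

Lemma 1 then gives, almost surely,

$$\Sigma_n-\Sigma=\Xi_n+o(1),\qquad\Xi_n=\sum_{k=1}^{n-1}\gamma_{k+1}\hat\Pi_{n,k+1}\mathcal R_k\hat\Pi_{n,k+1}^\top.\tag{14}$$

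**Corollary 1.** Assumption 4, applied along almost surely convergent subsequences, gives $\lambda_{\min}(C)>\zeta$. The Lyapunov equation thus has a unique solution $\Sigma$, which is symmetric. On each block of Step 2, $\sum_{k\in I_j}\gamma_{k+1}\mathcal R_k\to0$ in probability.

In $\Xi_n$, drop the terms with $k<m$, and replace $\hat\Pi_{n,k+1}$ by $\hat\Pi_{n,m_j}$ for $k\in I_j$. The resulting sum tends to zero in probability. On $\Omega_K\cap\{\|\Sigma\|\le K\}$, the error is at most $c_K(e^{-2T/K}+Th)+o(1)$. Hence $\Sigma_n\to\Sigma$ in probability, and (3) concludes. $\square$

**Corollary 2.** Here $\zeta=1/2$ and $\Sigma^\star=\Gamma$. Taking $\Sigma=\Gamma$ gives

$$\mathcal R_k=(C_k-I)\Gamma(C_k-I)\succeq0.$$

So $\Sigma_n=\Gamma+\Xi_n+o(1)$ with $\Xi_n\succeq0$, and (3) gives the convolution statement.

By (3), the characteristic function of $X_n$ at $u$ equals $e^{-u^\top\Gamma u/2}\,\mathbb Ee^{-u^\top\Xi_nu/2}+o(1)$. Thus $X_n\leadsto\mathcal N(0,\Gamma)$ if and only if $\operatorname{tr}\Xi_n\to0$ in probability.

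Fix $\epsilon\in(0,1)$. On $\Omega_K$, the matrices $\hat\Pi_{n,k+1}$ and their inverses are bounded for $\epsilon n\le k<n$, by (17). The contribution of these indices to $\operatorname{tr}\Xi_n$ is therefore within constant factors of

$$\frac1n\sum_{\epsilon n\le k<n}\|C_k-I\|^2 .$$

The indices $k<\epsilon n$ contribute at most $c_K\epsilon^{2/K}+o(1)$ to $\operatorname{tr}\Xi_n$, and at most $c_K\epsilon+o(1)$ to the Cesàro mean. All terms are nonnegative, so one quantity tends to zero in probability if and only if the other does. $\square$

### A.3 Proof of the sharpness (Theorem 3)

Let $n_i=(i+2)!$ for $i\ge1$. Take $C_k=2I$, except for $n_i\le k<2n_i$, where $C_k=\kappa_iI$ with $\kappa_i=2-s_i$. The number $s_i\in[0,1]$ is a function of $(y_j)_{n_i/2<j\le n_i}$, specified below.

For $k\ge1$,

$$\mathbb E_k\|\theta_{k+1}\|^2\le(1-\gamma_{k+1})\|\theta_k\|^2+4\gamma_{k+1}^2\operatorname{tr}\Gamma .$$

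By supermartingale convergence, $\|\theta_k\|^2$ converges and $\sum_k\gamma_{k+1}\|\theta_k\|^2<\infty$. Hence $\theta_k\to0$ almost surely, and Assumptions 1–4 hold. Step 1 gives $\theta_k=O_{\mathbb P}(k^{-1/2})$, and $V_k=O(1/k)$ almost surely.

Write $n=n_i$ and $m=2n_{i-1}=o(n)$. For $m\le l\le n$,

$$l(l-1)\theta_l=m(m-1)\theta_m-2\sum_{m<j\le l}(j-1)\xi_j .$$

The first term on the right is $o_{\mathbb P}(n^{3/2})$. Lindeberg's theorem gives $\sqrt n\,\theta_n\leadsto X\sim\mathcal N(0,\frac43\Gamma)$. The recursion for $V_k$ has the same coefficients and gives $nV_n\to\frac43\Gamma$.

**Rule for (a).** Let $B$ be detached with gap $\delta$ and $\int_Bz\,\pi(dz)\ne0$. Then $0<\pi(B)<1$. Put

$$\chi(y)=\min\{1,(2-3\operatorname{dist}(y,B)/\delta)_+\}.$$

Let $\mathcal W_i\subset\{0,1\}^{n/2}$ be the set of words whose frequency of ones exceeds $\pi(B)$, and set

$$s_i=\Big(1-\operatorname{dist}_\infty\big((\chi(y_j))_{n/2<j\le n},\mathcal W_i\big)\Big)_+ .$$

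Then (2) holds with $\Lambda_k=3/\delta$. Once $\|\theta_{j-1}\|\le\delta/3$, we have $\chi(y_j)=\mathbf 1_B(\xi_j)$ almost surely. So eventually $s_i=\mathbf 1_{\{U_i>0\}}$, where

$$U_i=n^{-1/2}\sum_{n/2<j\le n}(\mathbf 1_B(\xi_j)-\pi(B)).$$

By Lindeberg's theorem, $(\sqrt n\,\theta_n,U_i)$ converges to a centered Gaussian pair $(X,U)$ with $\operatorname{Cov}(X,U)=-\frac34\int_Bz\,\pi(dz)\ne0$.

**Rule for (b).** Let $e_1$ be the first basis vector, and set

$$U_i=2\sqrt n\sum_{n/2<j\le n}\frac{e_1^\top y_j}{j},\qquad s_i=\min\{1,(U_i)_+\}.$$

Then (2) holds with $\Lambda_k=2\sqrt k$. Moreover $U_i=\sqrt n\,e_1^\top(\theta_{n/2}-\theta_n)$. Again $(\sqrt n\,\theta_n,U_i)$ converges to a centered Gaussian pair $(X,U)$, now with $\operatorname{Cov}(X,U)=(\frac23-\frac43)\Gamma e_1\ne0$.

**The limit at time $2n_i$.** In both cases $(\sqrt n\,\theta_n,\kappa_i)\leadsto(X,\kappa)$, where $\kappa$ is a nonincreasing function of $U$ that is not almost surely constant. Uniformly in $x\in[1,2]$ and $n\le j\le2n$,

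$$\prod_{l=j+1}^{2n}(1-x/l)=\big(j/(2n)\big)^x(1+O(1/n)).$$

Therefore

$$2^{\kappa_i}\sqrt n\,\theta_{2n}=\sqrt n\,\theta_n-\frac{\kappa_i}{\sqrt n}\sum_{n<j\le2n}(j/n)^{\kappa_i-1}\xi_j+o_{\mathbb P}(1),$$

$$4^{\kappa_i}nV_{2n}=\big(\tfrac43+v(\kappa_i)\big)\Gamma+o(1),\qquad v(x)=x^2\int_1^2t^{2x-2}\,dt.$$

Apply Lindeberg's theorem conditionally on $\mathcal F_n$; the convergence is uniform in $\kappa_i\in[1,2]$. This gives

$$V_{2n}^{-1/2}\theta_{2n}\leadsto b(U)\,\Gamma^{-1/2}\big(X+\sqrt{v(\kappa)}\,X'\big),\qquad b(U)=\big(\tfrac43+v(\kappa)\big)^{-1/2},$$

where $X'\sim\mathcal N(0,\Gamma)$ is independent of $(X,U)$. The mean of this limit is

$$\Gamma^{-1/2}\operatorname{Cov}(X,U)\,\mathbb E[Ub(U)]/\operatorname{Var}(U).$$

Since $v$ is strictly increasing, $b$ is nondecreasing and $b(U)$ is not almost surely constant. Hence $\mathbb E[Ub(U)]>0$. The limit has nonzero mean, and (4) fails. $\square$

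## Appendix B. Auxiliary results

### B.1 Products of matrices

Let $\Pi$ and $\Pi'$ be products as in Step 1, built from matrices $A_k$ and $A_k'$ of norm at most $b$. Put $t=t_n-t_m$. Expanding and telescoping the products gives

$$\|\Pi_{n,m}-I\|\le e^{bt}-1,\qquad\Big\|\Pi_{n,m}-I+\sum_{k=m}^{n-1}\gamma_{k+1}A_k\Big\|\le e^{bt}-1-bt,\tag{15}$$

$$\|\Pi_{n,m}-\Pi_{n,m}'\|\le e^{bt}\sum_{k=m}^{n-1}\gamma_{k+1}\|A_k-A_k'\|.\tag{16}$$

If also $b\gamma_{k+1}\le1/2$ on $[m,n)$, then

$$\|\Pi_{n,m}^{-1}-I\|\le e^{2bt}-1.\tag{17}$$

**Lemma 1.** *Suppose that Assumptions 1–4 hold with $H=I$. Almost surely there are $a,\lambda>0$ such that $\Pi_{n,k}$, $\hat\Pi_{n,k}$ and $\Pi^0_{n,k}$ have norm at most $ae^{-\lambda(t_n-t_k)}$ for all $n\ge k\ge1$. Moreover, $\sup_n\|\Sigma_n\|<\infty$ and $\liminf_n\lambda_{\min}(\Sigma_n)>0$.*

*Proof.* We argue on a fixed sample path. Let $b$ bound the norms of the three sequences $A_k$, $\hat A_k$ and $A_k^0$. By Assumption 4, there is $\lambda>0$ such that, for every small $h$, $\bar C_{m,h}\succeq(\zeta+3\lambda)I$ for large $m$.

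By (15), each of the three products over $W(m,h)$ is within $e^{bh}-1-bh+o(1)$ of $I-h(\bar C_{m,h}-\zeta I)$. For a small fixed $h$ and large $m$, its norm is therefore at most $1-\lambda h$. Cutting $[k,n)$ into consecutive windows and a remainder of duration at most $h$ gives the exponential bound. Then (6) shows that $\Sigma_n$ is bounded.

For the lower bound, let $m$ be the largest index with $t_n-t_m\ge h$, so that $W(m,h)\subset[m,n)$. All terms of (6) are positive semidefinite. Keeping only those in $W(m,h)$ and using (15), we obtain, uniformly over unit vectors $u$,

$$u^\top\Sigma_nu\ge\lambda_{\min}(\Gamma)\sum_{k\in W(m,h)}\gamma_{k+1}\|C_ku\|^2-ch^2-o(1),$$

where $c$ does not depend on $h\le1$. By the Cauchy–Schwarz inequality, the sum is at least $h\|\bar C_{m,h}u\|^2\ge9\lambda^2h$. Taking $h$ small concludes the proof. $\square$

### B.2 A transport lemma

**Lemma 2.** *Assume (R2), (R3) or (R4). Let $\bar\Lambda_n$ and $\varepsilon_n$ be as in Step 3, and let $\delta,\eta\in(0,1/2)$. There are a measurable partition $S=S_0\cup\dots\cup S_s$ and disjoint sets $S_l^+\supset S_l$ for $1\le l\le s$, all independent of $n$, such that*

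$$\pi(S_0)\le\eta,\qquad\pi(S_l)>0,\qquad\pi(S_l^+\setminus S_l)\le\pi(S_l).$$

*Under (R2) and (R4), $s=1$ and $S_1^+=S$. Under (R3), each $S_l^+$ coincides up to a null set with $\{\varphi\in B\}$ for a detached $B$.*

*For large $n$ and every $f$ with $|f|\le\varepsilon_n$ and $\int f\,d\pi=0$, there is a Markov kernel $\mathcal T_f$ such that, if $\xi\sim(1+f)\pi$ and $\xi'\sim\mathcal T_f(\xi,\cdot)$, the following hold.*

*(a) We have $\xi'\sim(1+r)\pi$, where $r=f$ on $S_0$ and $r=\pi(S_l)^{-1}\int_{S_l}f\,d\pi$ on $S_l$ for $l\ge1$.*

*(b) Under (R2), $\mathbb E\|\varphi(\xi')-\varphi(\xi)\|\le4\delta\int\|\varphi\|\,d\pi$. Under (R3) and (R4), $\|\varphi(\xi')-\varphi(\xi)\|\le3\delta/\bar\Lambda_n$ almost surely.*

*If $f$ is jointly measurable in an additional parameter, so is $\mathcal T_f$.*

*Proof.* **Cells.** Each $S_l$ with $l\ge1$ will be a finite union of disjoint cells $O_i$ of masses $\pi_i>0$. These cells will form a connected graph.

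Under (R2), use the single cell $S_1=S$.

Under (R3), partition $\mathbb R^p$ into half-open cubes of diameter $\delta$. The cells are their preimages under $\varphi$ that have positive mass. Join two cells when their cubes are at distance at most $\delta$.

Choose finitely many connected components of total mass at least $1-\eta/2$, and let $S_l^+$ be the union of the cells of the $l$-th one. The closure $B$ of the union of its cubes lies at distance at least $\delta$ from every other cube of positive mass. So $B$ is detached, and $S_l^+=\{\varphi\in B\}$ up to a null set. Each component is an increasing union of finite connected subgraphs, and a sufficiently large one defines $S_l$.

Under (R4), take $S_1=\varphi^{-1}([-R,R)^p)$ with mass at least $1-\eta$. Divide each side of this cube into $\nu=\lceil2R\sqrt p\,\bar\Lambda_n/\delta\rceil$ equal parts. The cells are the preimages of the $\nu^p$ subcubes, joined when the subcubes share a face. The density assumption gives $\max_i\pi_i\le c_R\min_i\pi_i$, and we have $\nu\varepsilon_n\to0$.

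**Flow.** Let $b_i=\int_{O_i}(f-r)\,d\pi$. Then $|b_i|\le2\varepsilon_n\pi_i$, and the $b_i$ sum to zero over each $S_l$.

Suppose that $S_l$ has $N$ cells. For every ordered pair $(i,j)$ of distinct cells of $S_l$, send the signed amount $b_i/N$ from $i$ to $j$ along a fixed simple path. Negative amounts travel backwards. This defines flows $x_{ij}\ge0$ along the edges, with

$$\sum_j(x_{ij}-x_{ji})=b_i-\frac1N\sum_jb_j=b_i .$$

We claim that $\sum_jx_{ij}\le\delta\pi_i/2$ for large $n$. Under (R2) and (R3) the cells do not depend on $n$, and the outflow of a cell is at most $\sum_i|b_i|\le2\varepsilon_n$.

Under (R4), use the standard paths that correct the coordinates one after another. Suppose that such a path visits a given cell while correcting a given coordinate. This fixes $p-1$ of the $2p$ coordinates of its endpoints. Hence at most $p\nu^{p+1}$ paths visit any cell, and its outflow is at most

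$$p\nu^{p+1}\cdot\frac{2\varepsilon_n\max_i\pi_i}{\nu^p}=o(\min_i\pi_i).$$

This proves the claim.

**Kernel.** Take $n$ large enough that also $\varepsilon_n\le\delta/2$. A point of $S_0$ does not move. A point $z\in O_i$ is *released* with probability $(\delta+f(z))/(1+f(z))$, and otherwise does not move.

On $O_i$, the unreleased part of the law is $(1-\delta)\pi$. The released mass is $q_i=\int_{O_i}(\delta+f)\,d\pi\ge\delta\pi_i/2$. A released point is assigned to a neighboring cell $j$ with probability $x_{ij}/q_i$, and to cell $i$ with the remaining probability. It is then redrawn from $\pi$ conditioned on the assigned cell.

The mass redrawn in $O_i$ is $q_i-b_i=(\delta+r)\pi_i$, which proves (a). Under (R3) and (R4), $\varphi(\xi')$ lies in the same cube as $\varphi(\xi)$ or in a neighboring one, unless the point has not moved. Under (R2), the released and redrawn measures are both at most $2\delta\pi$. This proves (b). Finally, the kernel is an explicit measurable function of $f(z)$ and the integrals $\int_{O_i}f\,d\pi$. $\square$

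### B.3 Distance to a product law

The following is a variant of the entropy chain rule combined with Pinsker's inequality. We include a direct proof.

**Lemma 3.** *Let $(\xi_k')_{m<k\le n}$ be adapted to $(\mathcal G_k)_{m\le k\le n}$. Suppose that, given $\mathcal G_{k-1}$, the law of $\xi_k'$ is $(1+r_k)\pi$ with $|r_k|\le1/2$. Put $\rho^2=\mathbb E\sum_k\int r_k^2\,d\pi$. If $\Phi$ is $\mathcal G_m\otimes\mathcal S^{\otimes(n-m)}$-measurable and $|\Phi|\le1$, then*

$$\Big|\mathbb E\,\Phi(\boldsymbol\xi')-\mathbb E\int\Phi\,d\pi^{\otimes(n-m)}\Big|\le\rho(4\rho+\sqrt2).$$

*Proof.* Let $\Phi_k=\int\Phi(\xi_{m+1}',\dots,\xi_k',\cdot)\,d\pi^{\otimes(n-k)}$. Then $\Phi_k-\Phi_{k-1}=d_k(\xi_k')$, where $d_k$ is $\mathcal G_{k-1}\otimes\mathcal S$-measurable and $\int d_k\,d\pi=0$. Put $a^2=\mathbb E\sum_k\int d_k^2\,d\pi$. The quantity to be bounded is

$$|\mathbb E(\Phi_n-\Phi_m)|=\Big|\mathbb E\sum_k\int d_kr_k\,d\pi\Big|\le a\rho.$$

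On the other hand,

$$1\ge\mathbb E(\Phi_n^2-\Phi_m^2)=\mathbb E\sum_k\int\big(d_k^2(1+r_k)+2\Phi_{k-1}d_kr_k\big)\,d\pi\ge\tfrac12a^2-2a\rho .$$

Hence $a\le4\rho+\sqrt2$, which gives the result. $\square$
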